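# Cutting-Plane Method with Discarding and a Nearly Optimal Number of Oracle Calls for Polyhedral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We minimize a maximum of at most $N$ affine functions of $n$ variables, where $N$ is known and an oracle returns one active function at each query point. For every $\eta\in(0,1]$, we construct a deterministic cutting method that finds an exact solution in at most $(1+\eta)(N+1)$ oracle calls and keeps between calls a number of planes polynomial in $n$, $\log N$ and $1/\eta$. Neither bound depends on the coefficients. The computations between calls are not claimed to be polynomial in $n$. For deterministic algebraic methods in the plane, the tradeoff between memory and additional calls is optimal up to logarithmic factors. In contrast, Kelley's method with a permanent initial plane and room for polynomially many others can need exponentially many iterations under every discarding rule, even when $N$ is polynomial in $n$.

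## 1. INTRODUCTION

Cutting methods for convex minimization replace the epigraph of the objective with a polyhedral set, formed by the planes that an oracle returns at the iteration points [1–3]. If all planes are kept, none of them can cut off a later point of this set. Hence Kelley's method [1] minimizes a maximum of $N$ affine functions exactly in at most $N+1$ oracle calls, whatever the coefficients are. The price is an auxiliary problem with up to $N$ constraints.

Discarding planes keeps the auxiliary problems small, but a discarded plane may have to be constructed again many times. Convergent methods with discarding have long been known [4–7]. Zabotin and Yarullin [3] showed that any planes may be discarded whenever the approximation error at the iteration point falls below the next of a sequence of positive thresholds tending to zero. They bound neither the number of planes accumulated between these moments nor the number of iterations. Their work leads to the question studied here: *how many additional oracle calls does discarding make necessary?*

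The known estimates do not answer it. The level methods of [7] have bounds that depend on the accuracy. The limited-memory Kelley method of [8] requires a strongly convex term, and its rate depends on the geometry of the data. The ellipsoid and volumetric methods [9, 10] use little memory, but for an exact solution their number of calls grows with the encoding length. Dadush, Végh and Zambelli [11] replace this length with a condition number, and show that no deterministic bound in terms of $n$ alone is possible. Clarkson's algorithm [12] and the streaming algorithms of [13, 14] have bounds independent of the coefficients, but they scan the whole list of constraints, which an oracle does not allow. The lower bounds of [15, 16] concern subquadratic memory, a different regime from ours.

We show that a number of planes polynomial in $n$ and $\log N$ suffices to retain the bound $N+1$ up to a factor arbitrarily close to one (Theorem 1). To our knowledge, even a number of calls polynomial in $n$ and $N$ alone was not known with such memory. The result concerns oracle calls and stored data, not running time. Two lower bounds complement it. A deterministic algebraic method that stores $w$ numbers needs about $N+N/(w+3)$ calls already in the plane (Theorem 2). With Kelley's choice of iteration points and a permanent initial plane, no discarding rule with memory polynomial in $n$ and $\log N$ gives a polynomial bound (Theorem 3).

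Several tools are borrowed. We compress old planes by the merge-and-reduce technique for data streams [17], with samples of the relative-error type [18]. We use the net theorem [19] and the observation that few planes cross a simplex that no plane of a good sample crosses [19, 20]. The new element is to confine the iteration points to rarely changing *inner* approximations of the sampled epigraphs. The counting in Theorem 3 follows the pebbling arguments of [21, 22].

## 2. PROBLEM SETTING

Let $D\subset\mathbb R^n$ be a nonempty compact convex set contained in a known $n$-dimensional simplex $\Pi$, and let $f$ be convex on $\mathbb R^n$. Consider the problem

$$f^*=\min\{f(x):x\in D\}. \tag{1}$$

At a point $x\in D$ the oracle returns a *cut*, that is, an affine function $\ell\le f$ with $\ell(x)=f(x)$. Fix an accuracy $\varepsilon\ge0$ and assume the following.

**Condition A.** The cuts that the oracle can return can be divided into at most $N$ classes so that $|\ell-\ell'|\le\varepsilon$ on $D$ for any two cuts of the same class.

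Our main case is the *polyhedral* one: $f$ is a maximum of at most $N$ affine functions, called pieces, and the oracle returns any piece active at $x$. Then Condition A holds with $\varepsilon=0$. For an arbitrary convex $f$ and $\varepsilon>0$, it holds with some finite $N$, since the coefficients of the cuts are bounded.

A point $(x,\gamma)\in\mathbb R^{n+1}$ *violates* a cut $\ell$ if $\ell(x)>\gamma$. For a set $S$ of cuts and a set $X\subset\mathbb R^{n+1}$, put

$$M(S)=\{(x,\gamma):x\in D,\ \ell(x)\le\gamma\ \ \forall\ell\in S\},\qquad X^\uparrow=\{(x,\gamma+\lambda):(x,\gamma)\in X,\ \lambda\ge0\}.$$

## 3. THE CUTTING METHOD AND DISCUSSION

**Parameters.** By the net theorem [19], there is an integer $k=O(n^2\log(n+1))$ with the following property. The support of any finitely supported probability measure on $\mathbb R^{n+1}$ contains a set of at most $k$ points that meets every open half-space of measure greater than $1/(2n+2)$. We call such a set a *net*.

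Choose $\eta\in(0,1]$ and an integer $\bar N\ge N$, and let $K=\lceil\log_2(\bar N+1)\rceil$. Put

$$b=2h,\qquad p=\frac{\eta}{16Kh^2k},\qquad r=\left\lceil\frac{2K^2h}{p}\right\rceil,\qquad T_j=rb^{j-1}, \tag{2}$$

where $h$ is the least positive integer for which these numbers satisfy

$$h\ge(n+2)\log_2(br+n+1). \tag{3}$$

Since $br=O(K^3h^4k/\eta)$, such an $h$ exists and $h=O(n\log(2nK/\eta))$.

**Blocks and samples.** The sequence of received cuts, with repetitions, is divided into consecutive *blocks* followed by a *tail*. A block of level $j\in\{1,\dots,K\}$ has length $T_j$. The tail is stored in full. Of each block we store only a list of $r$ cuts, its *sample*.

When the tail reaches length $r$, it becomes a block of level 1 and serves as its own sample. When $b$ blocks of one level have accumulated, they are merged into one block of the next level. If $A$ is the concatenation of their samples, the new sample is a list $A'$ of $r$ entries of $A$, with repetitions allowed, such that

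$$\mu_{A'}(z)+p\ \ge\ \Big(1-\frac1{2K}\Big)\big(\mu_A(z)+p\big)\qquad\forall z\in\mathbb R^{n+1}. \tag{4}$$

Here $\mu_A(z)$ is the fraction of entries of $A$ violated by $z$. Such a list exists by Lemma 1. (Lemmas and proofs are collected in the Appendix.)

Let $R_j$ be the set of cuts in the samples of the current blocks of level $j$. Each level also has a set $B_j$ of additional cuts. The set $S$ of stored cuts consists of the tail and all $R_j$ and $B_j$. All other cuts are discarded.

**Windows.** Each level has a closed convex set $W_j\subset\mathbb R^{n+1}$, its *window*. Let $\beta$ be the least value of $f$ found so far, and put

$$C_j=M(B_j)\cap W_{j+1}\cap\dots\cap W_K\cap\{(x,\gamma):\gamma<\beta-\varepsilon\}. \tag{5}$$

If $R_j\ne\emptyset$, Lemma 3 represents the graph of $\max_{\ell\in R_j}\ell$ over $\Pi$ as the union of a family $\mathcal T_j$ of at most $2^{h-1}$ simplices of dimension $n$. This family is determined by $R_j$ and need not be stored. A simplex $\Delta\in\mathcal T_j$ is *live* if $\Delta^\uparrow\cap C_j\ne\emptyset$.

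The window is *selected* as follows. If $R_j=\emptyset$, put $W_j=\mathbb R^{n+1}$. If $R_j\neq\emptyset$ but no simplex is live, put $W_j=\emptyset$. Otherwise, take a net $Y_j$ for the distribution of a uniformly chosen vertex of a uniformly chosen live simplex, and put

$$W_j=(\operatorname{conv}Y_j)^\uparrow. \tag{6}$$

To *reset* level $j$ means to put $B_j=\emptyset$ and then select $W_j$.

**The method.** Choose $x_1\in D$. Put $t=0$, $\beta=+\infty$, and $R_j=B_j=\emptyset$, $W_j=\mathbb R^{n+1}$ for all $j$.

1. Increase $t$ by one. Obtain the cut $\ell_t$ at $x_t$ and append it to the tail. If $f(x_t)<\beta$, put $\beta=f(x_t)$ and $\bar x=x_t$.

2. If $r$ divides $t$, turn the tail into a block and perform all merges. Reset levels $j,j-1,\dots,1$ in this order, where $j$ is the largest index such that $T_j$ divides $t$.

3. For $j=1,\dots,K+1$ find
$$\varphi_j=\min\{\gamma:(x,\gamma)\in M(S)\cap W_j\cap\dots\cap W_K\}. \tag{7}$$
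No windows are present for $j=K+1$, and $\min\emptyset=+\infty$. If $\varphi_{K+1}\ge\beta-\varepsilon$, stop and output $\bar x$.

4. If $\varphi_1<\beta-\varepsilon$, let $(x_{t+1},\gamma_{t+1})$ be any solution of (7) for $j=1$, and go to step 1.

5. Let $j$ be the largest index with $\varphi_j\ge\beta-\varepsilon$. Add to $B_j$ at most $n+2$ cuts of $S$ so that
$$W_j\cap C_j=\emptyset, \tag{8}$$
and select $W_j$ again. We call this a *renewal* of level $j$. Reset levels $j-1,\dots,1$ in this order, and go to step 3.

Step 5 can always be carried out. The convex sets $M(\{\ell\})\cap W_j\cap\dots\cap W_K\cap\{\gamma<\beta-\varepsilon\}$, $\ell\in S$, have empty intersection. By Helly's theorem, so do at most $n+2$ of them.

**Remark 1.** A point that satisfies a sample violates few cuts of its block. This alone does not prevent repetitions, because different points may violate different cuts. The window (6) removes the difficulty: a cut violated anywhere in $W_j$ is violated at one of the at most $k$ points of $Y_j$. Unlike the approximating sets of [3], a window need not contain a solution. However, each window found to be useless eliminates at least half of the live simplices, so windows change rarely.

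**Remark 2.** If $D$ is a polytope, then (7) is a linear program in $x$, $\gamma$ and at most $Kk$ convex multipliers. Each point of $Y_j$ solves a linear system formed by original cuts and facets of $\Pi$. Suppose that the problem is polyhedral with rational data and that basic solutions of (7) are used. Then the length of every stored coordinate exceeds the largest length of an input coefficient by at most a factor polynomial in $n$ and $K$. Thus discarded cuts are not hidden in long numbers.

**Remark 3.** Samples and nets can be found deterministically by finite search. The family $\mathcal T_j$ may be exponentially large in $n$, and we claim no polynomial bound for this search. By memory we always mean the data kept from one oracle call to the next.

## 4. CONVERGENCE OF THE METHOD AND LOWER BOUNDS

The main result is the following.

**Theorem 1.** *Suppose that Condition A holds, $\bar N\ge N$, and $0<\eta\le1$. Then the method stops after at most*

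$$(1+\eta)(N+1) \tag{9}$$

*oracle calls, and $f(\bar x)\le f^*+\varepsilon$. Between calls it keeps at most*

$$r+K\big(br+(n+2)h\big)=O\Big(\frac{n^6K^4}{\eta}\log^5\frac{2nK}{\eta}\Big),\qquad K=\lceil\log_2(\bar N+1)\rceil, \tag{10}$$

*cuts and at most $Kk+1$ points of $\mathbb R^{n+1}$. In the polyhedral case with $\varepsilon=0$, the point $\bar x$ is an exact solution of* (1).

The bound $\bar N$ enters only through its logarithm. If none is known, one can try $\bar N=2,4,8,\dots$ with $\eta=1$, allowing each run $2(\bar N+1)$ calls. The stopping criterion is valid in every run, and the total number of calls is $O(N)$.

We next show that some repetitions are unavoidable. Call a deterministic method *algebraic with $w$ registers* if between calls it holds $w$ real numbers and any amount of discrete information, subject to two conditions:

- The coordinates of the next query point, or of the output, are algebraic over the field generated by the registers.
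- After a call, the new registers are algebraic over the field generated by the old registers and the coefficients of the returned cut.

This covers methods that use arithmetic operations, roots and comparisons, including those that aggregate cuts.

**Theorem 2.** *Let $D=[-1,1]^2$, $w\ge1$ and $N\ge5$. Suppose that an algebraic method with $w$ registers solves exactly every polyhedral problem* (1) *with at most $N$ pieces and real coefficients. Then on one of these problems it makes at least*

$$N-5+\frac{N-4}{w+3} \tag{11}$$

*oracle calls.*

For this $D$, with a rational $\Pi$, $\varepsilon=0$ and basic solutions of (7), our method is algebraic. Let $C$ be a sufficiently large constant and $C\log^9N\le w\le N$. Taking $\eta=C\log^9N/w$ in Theorem 1 gives $N+O(N\log^9N/w)$ calls with $w$ registers. This matches (11) up to a logarithmic factor in the additional term and an additive constant.

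Finally, a discarding rule alone cannot replace the windows. Let a piece $\ell_0$ be given in advance and kept permanently, and put $S_1=\emptyset$. *Kelley's method with room for $m$ cuts* is any process of the form

$$x_t\in\operatorname*{Argmin}_{x\in D}\ \max_{\ell\in S_t\cup\{\ell_0\}}\ell(x),\qquad S_{t+1}\subset S_t\cup\{\ell_t\},\qquad |S_{t+1}|\le m, \tag{12}$$

where $\ell_t$ is the cut at $x_t$. The choice of $S_{t+1}$ is arbitrary and may use complete knowledge of $f$.

**Theorem 3.** *Let $m\ge1$ and $n\ge16+4\log_2m$. There exist a polytope $D\subset\mathbb R^n$ defined by $O(n)$ inequalities, a function $f$ with at most $32nm^2$ pieces, and a piece $\ell_0$ such that every process* (12) *makes at least $2^{n/12}$ iterations before it reaches a solution. All auxiliary problems in* (12) *have unique solutions.*

For example, let $m=n^7$ with $n$ large. On this problem our method with $\eta=1$ keeps fewer than $m$ cuts and makes polynomially many calls, while every process (12) makes exponentially many.

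## 5. CONCLUSION

For polyhedral functions, the finite termination bound of Kelley's method can be preserved up to a factor $1+\eta$ while the number of stored planes is polynomial in $n$, $\log N$ and $1/\eta$. For algebraic methods in the plane, the dependence on $\eta$ is optimal up to logarithmic factors. Such a bound cannot be obtained by a discarding rule in scheme (12).

The result is theoretical. The exponents in (10) are large, and for data of short encoding length, or for moderate accuracy, the volumetric method may need far fewer than $N$ calls. It remains open whether comparable bounds are attainable with polynomial work per call, and whether the dependence of the memory on $\log N$ can be removed.

## APPENDIX

**Lemma 1.** *For every list $A$ of $br$ cuts, there is a list $A'$ of $r$ of its entries that satisfies* (4).

**Proof of Lemma 1.** The cuts violated by a given $z$ form an open half-space in the $(n+1)$-dimensional space of coefficients. Such half-spaces have VC dimension at most $n+2$. By the Sauer–Shelah lemma and (3), they select at most $(br+1)^{n+2}\le2^h$ different sublists of $A$.

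Draw the entries of $A'$ independently and uniformly from $A$. Fix $z$ and put $\mu=\mu_A(z)$. Inequality (4) fails only if $\mu>0$ and $\mu_{A'}(z)<\mu-(\mu+p)/(2K)$. By the Chernoff bound, the inequality $(\mu+p)^2\ge4\mu p$, and (2), this has probability at most

$$\exp\Big(-\frac{r(\mu+p)^2}{8K^2\mu}\Big)\le\exp\Big(-\frac{rp}{2K^2}\Big)\le e^{-h}.$$

Since $2^he^{-h}<1$, the required list exists. ∎

**Lemma 2.** *If $z\in\mathbb R^{n+1}$ violates no cut of $R_j$, then it violates $\ell_s$ for at most $pT_{j+1}$ indices $s$ in the current blocks of level $j$.*

**Proof of Lemma 2.** Merged blocks have equal lengths, and so do their samples. Hence (4) and induction on $j$ give, for a block $E$ of level $j$ with sample $A$,

$$\mu_A(z)+p\ge\Big(1-\frac1{2K}\Big)^{j-1}(\mu_E(z)+p)\ge\frac12(\mu_E(z)+p).$$

If $\mu_A(z)=0$, then $\mu_E(z)\le p$. The total length of the blocks of level $j$ is less than $T_{j+1}$. ∎

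**Lemma 3.** *If $R_j\neq\emptyset$, the graph of $\max_{\ell\in R_j}\ell$ over $\Pi$ is a union of at most $2^{h-1}$ simplices of dimension $n$ spanned by its vertices.*

**Proof of Lemma 3.** Put $s=br+n+1$. A polytope of dimension $d$ with at most $s$ facets is a union of at most $s^d$ simplices of dimension $d$ spanned by its vertices. This follows by induction on $d$, joining one vertex to the simplices of the facets that do not contain it. The graph consists of at most $s$ polytopes of dimension $n$, each with at most $s$ facets, and $s^{n+1}\le2^{h-1}$ by (3). Always joining the lexicographically least vertex makes the family depend only on $R_j$. ∎

**Lemma 4.** *A level is not renewed before its first reset. After each reset, it is renewed at most $h-1$ times before the next one.*

**Proof of Lemma 4.** Before the first reset, $W_j=\mathbb R^{n+1}$. Then $\varphi_j=\varphi_{j+1}$, and step 5 cannot choose $j$.

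Between resets of level $j$, the set $R_j$ and the windows $W_{j+1},\dots,W_K$ are fixed, $B_j$ grows, and $\beta$ does not increase. Hence $C_j$ and the family of live simplices can only shrink.

Consider a renewal. Let $W$ be the window being replaced and $\mathcal L$ the family that was live when $W$ was selected. Let $\mathcal L'\subset\mathcal L$ be the live family after $B_j$ has been enlarged. We prove that

$$1\le|\mathcal L'|\le|\mathcal L|/2. \tag{A.1}$$

Since $\varphi_{j+1}<\beta-\varepsilon$, a point at which $\varphi_{j+1}$ is attained lies in $C_j\cap M(R_j)$. It belongs to $\Delta^\uparrow$ for some $\Delta\in\mathcal T_j$, so $\mathcal L'\ne\emptyset$. Thus $\mathcal L\ne\emptyset$, and $W=(\operatorname{conv}Y)^\uparrow$, where $Y$ is a net for the vertex distribution $\nu$ of $\mathcal L$.

For each $\Delta\in\mathcal L'$ choose a point of $\Delta^\uparrow\cap C_j$. The convex hull of these points is compact and lies in $C_j$. By (8), it is disjoint from the closed convex set $W$. Hence there is an affine function $\psi$ that is positive at these points and nonpositive on $W$.

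Since $W$ contains an upward ray, $\psi$ is nonincreasing in $\gamma$. Therefore every $\Delta\in\mathcal L'$ has a vertex in the open half-space $H=\{\psi>0\}$. This half-space misses $Y$, so

$$\frac{|\mathcal L'|}{(n+1)|\mathcal L|}\le\nu(H)\le\frac1{2n+2}.$$

This proves (A.1). The lemma follows because $|\mathcal T_j|\le2^{h-1}$. ∎

**Lemma 5.** *Let $T<T_{K+1}$, and let $Z_j$ be the total number of resets and renewals of level $j$ performed while $t\le T$. Then*

$$Z_j\le2hT/T_j. \tag{A.2}$$

*In particular, step 5 is executed finitely many times between oracle calls.*

**Proof of Lemma 5.** Put $Z_{K+1}=0$. Step 2 resets level $j$ at most $T/T_j$ times. Each reset of level $j$ in step 5 is accompanied by a renewal or reset of level $j+1$. By Lemma 4,

$$Z_j\le h\,(T/T_j+Z_{j+1}).$$

Since $T_{j+1}=2hT_j$, downward induction on $j$ gives (A.2). ∎

**Proof of Theorem 1.** All cuts are minorants of $f$, so $\varphi_{K+1}\le f^*$. At termination, therefore, $f(\bar x)=\beta\le f^*+\varepsilon$. The tail has at most $r$ entries, the samples of one level have at most $br$, and $|B_j|\le(n+2)h$ by Lemma 4. This gives (10). The stored points are those of the sets $Y_j$ and $(\bar x,\beta)$.

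Suppose that the method makes at least $T$ calls, where $T<T_{K+1}$. We divide the indices $t\le T$ into three groups.

1\. *The cut $\ell_t$ is the first received cut of its class.* There are at most $N$ such indices, and $t=1$ is among them.

2\. *The index is not in the first group, and $f(x_t)\le\gamma_t+\varepsilon$.* If $r$ divides $t$, level 1 is reset in step 2. Otherwise, the windows are unchanged and $S$ has only grown, so in step 3 we have $\varphi_1\ge\gamma_t\ge\beta-\varepsilon$. The method then stops or executes step 5, which renews or resets level 1. By (A.2) and (2), the size of this group is at most

$$Z_1+1\le2hT/r+1\le\eta T/4+1. \tag{A.3}$$

3\. *All other indices.* For such a $t$, let $s=s(t)<t$ be the latest earlier index for which $\ell_s$ is in the class of $\ell_t$. The map $t\mapsto s(t)$ is injective. By Condition A,

$$\ell_s(x_t)\ge f(x_t)-\varepsilon>\gamma_t. \tag{A.4}$$

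Consider the moment when $(x_t,\gamma_t)$ was chosen. This point satisfies all cuts of the tail, so $s$ belonged to a block of some level $j$. The window $W_j$ contained $(x_t,\gamma_t)$ and thus had the form (6). By (A.4), some point of $Y_j$ violates $\ell_s$. We charge $t$ to this selection of $W_j$.

The blocks of level $j$ do not change while a selected window is in use, since any change of them causes a reset. The points of $Y_j$ violate no cut of $R_j$. By Lemma 2 and the injectivity of $s(t)$, each selection is charged at most $kpT_{j+1}$ times. Hence the size of the third group is at most

$$\sum_{j=1}^KZ_j\,kpT_{j+1}\le2Khbkp\,T=\eta T/4. \tag{A.5}$$

Adding the three bounds gives $T\le N+1+\eta T/2$, whence $T\le(1+\eta)(N+1)$. Since $T_{K+1}=rb^K>2(\bar N+1)+1$, this argument applies to the least integer $T$ exceeding (9) and shows that so many calls cannot occur. In particular, no level above $K$ is needed. By Lemma 5, the method stops. ∎

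The notation introduced in each of the next two proofs is local to that proof.

**Proof of Theorem 2.** 1. *The resisting oracle.* We maintain a maximum $F$ of affine functions, starting from $4\max\{x^{(1)},x^{(2)},-x^{(1)}-x^{(2)}\}$, and only add pieces to it. Thus $\{F\le1\}\subset D$ at all times. We preserve three properties:

- every returned piece remains active at its query point;
- no point already queried minimizes $F$;
- $\min F<1$.

If a query point does not minimize $F$, we return an active piece, the same one if the point is repeated. We call such a call *idle*. If the point minimizes $F$, we add a new piece and return it. New pieces are added in *stages*, and an idle call ends the current stage.

2\. *Preparation of a stage.* Let the stage begin with a query at a minimizer $x^\circ$ of $F$. Let $\beta$ be the minimum of 1 and all values returned so far, and fix $a\in(\min F,\beta)$. The polygon $P=\{F\le a\}$ contains $x^\circ$ in its interior, and $F<a$ on this interior.

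Put $q=w+1$. Introduce affine coordinates $(\xi,\zeta)$ along the two edges at a vertex of $P$, assigning to this vertex the coordinates $(0,-(q+1)^2)$. By stretching first $\xi$ and then $\zeta$, we ensure that

$$[0,q+1]\times[-(q+1)^2,(q+1)^2]\subset P\subset\{\xi\ge0,\ \zeta\ge-(q+1)^2\},$$

$$\xi(x^\circ)>q,\qquad\zeta(x^\circ)>2q\,\xi(x^\circ). \tag{A.6}$$

Let $\mathbb F$ be the field generated by $a$ and the coefficients of $\xi$ and $\zeta$. Choose $\theta_1,\dots,\theta_q\in(0,1/2)$ algebraically independent over $\mathbb F$, and let $\theta_{q+1}=0$. In the new coordinates, put

$$c=\xi+\zeta,\qquad g_i=\theta_i-i^2+2i\xi-\zeta,\qquad y_i=(0,\theta_i-i^2),\qquad y_i'=(i,i^2+\theta_i).$$

For $1\le i\le q+1$, the point $y_i$ is the unique minimizer of $c$ on $P_i=P\cap\{g_l\le0,\ i\le l\le q\}$, and $x^\circ$ is interior to $P_i$. For $i\le q$ we have $g_i(y_{i+1})>0$, the point $y_i'$ is interior to $P$, $g_i(y'_i)=0$, and $g_l(y_i')<0$ for $l\ne i$.

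Choose positive rational numbers $\rho_q,\dots,\rho_1,\rho_0,\tau$ in this order, each sufficiently small. For $1\le i\le q$ define

$$e_0=a+\tau c,\qquad e_i=e_0+\rho_ig_i,\qquad e_i'=e_0+\rho_0(i-\xi),$$

$$F_{q+1}=\max\{F,e_0\},\qquad F_i=\max\{F_{i+1},e_i\},\qquad F_i'=\max\{F_1,e_i'\}.$$

As $\tau\to0$, all minimizers of $F_i$ tend to $y_i$, for $1\le i\le q+1$. Indeed, let $z$ be interior to $P_i$. Then $F_i(z)=a+\tau c(z)$ for small $\tau$. Any minimizer $x$ therefore satisfies $c(x)\le c(z)$, $F(x)\le a+O(\tau)$, and $g_l(x)\le O(\tau)$ for $i\le l\le q$. So every limit point minimizes $c$ on $P_i$.

For small $\tau$, the unique minimizer of $F_i'$ is $y_i'$. Indeed, near this point

$$F_i'-F_i'(y_i')=\max\{0,\rho_ig_i,\rho_0(i-\xi)\}-\tau g_i-\tau(2i+1)(i-\xi).$$

If $\tau/\rho_i+\tau(2i+1)/\rho_0<1$, the right-hand side is positive except at $y_i'$.

3\. *The answers in a stage.* At $x^\circ$ we add and return $e_0$. Then, for $i=q,\dots,1$, at a minimizer of $F_{i+1}$ we add and return $e_i$. Finally, at a minimizer of $F_1$ we add and return one of the functions $e_i'$, specified in part 4.

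We check the three properties. All minimum values in the stage are $a+O(\tau)<\beta$. The value returned at $x^\circ$ is $a+O(\tau)>F(x^\circ)$. As $\tau\to0$, the subsequent returned values tend to $a+\rho_ig_i(y_{i+1})$ or to $a+\rho_0i$. They exceed all minimum values in the stage. Hence each new piece is active when it is returned, and these query points are not minimizers afterwards. Neither is $x^\circ$, which differs from all $y_i$ and $y_i'$.

By the order in which the parameters were chosen, later pieces stay below these subsequent returned values. At $x^\circ$ they stay below $e_0$ by (A.6). All new pieces are less than $\beta$ on $D$, so the answers given before the stage remain valid, and their query points are not minimizers.

4\. *A forced idle call.* Just before the last call of a complete stage, let $\mathbb F'$ be the field generated over $\mathbb F$ by the registers. Its transcendence degree over $\mathbb F$ is at most $w<q$. Hence some $\theta_i$ is transcendental over $\mathbb F'$. We return $e_i'$ for this $i$.

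The coefficients of $e_i'$ lie in $\mathbb F$, so the next query point is algebraic over $\mathbb F'$. The unique minimizer $y_i'$ is not, since $\zeta(y_i')=i^2+\theta_i$. Thus the next call is idle. Consequently, at most $q+2=w+3$ consecutive calls can add pieces.

5\. *Counting.* The method cannot stop while $F$ has at most $N-1$ pieces. Its output would either fail to minimize $F$, or would cease to be a minimizer after we add the first piece $e_0$ of a new stage at that point. Both functions have at most $N$ pieces and agree with all answers.

So the method makes $N-4$ calls that add pieces, after which we fix $f=F$. By part 4, it also makes at least $(N-4)/(w+3)-1$ idle calls. This gives (11). ∎

**Proof of Theorem 3.** 1. *The problem.* Let $q$ be the least even integer with $Q=2^q\ge16m^2$. Then $q\ge4$, $Q<64m^2$ and $n\ge2q+4$. Let $L\ge1$ be the largest integer such that $d=1+(q+1)L$ satisfies $2d\le n$. Then

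$$n<2+2(q+1)(L+1)\le6qL. \tag{A.7}$$

We use variables $u_1,\dots,u_d,s_1,\dots,s_d$, fix the remaining coordinates at zero, and put $s_i=0$ for $i\le0$. Define $D$ by

$$(s_{i-q},u_i,s_i)\in\operatorname{conv}\{(0,0,0),(0,1,1),(1,0,1),(1,1,0)\},\qquad i=1,\dots,d.$$

If $s_{i-q},u_i\in\{0,1\}$, this forces $s_i=s_{i-q}\oplus u_i$, where $\oplus$ is addition modulo 2.

Put $a_i=(s_{i-q},\dots,s_{i-1})$. A *node* of layer $i$ is a pair $(i,v)$ with $1\le i\le d$ and $v\in\{0,1\}^q$. To it corresponds the affine function that on $D$ equals

$$g_{i,v}=1-u_i-\|a_i-v\|_1 .$$

For a set $S$ of nodes, let $P_S=\{x\in D:g_{i,v}(x)\le0\ \ \forall(i,v)\in S\}$. Minimize $u_1,\dots,u_d$ lexicographically on $P_S$. The constraints of later layers can always be satisfied by setting their variables $u_l$ equal to one. By induction on $i$, the result is a unique point $x(S)$ with coordinates in $\{0,1\}$, at which

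$$u_i=1\iff(i,a_i)\in S. \tag{A.8}$$

There are finitely many sets $S$. Hence, for small $\theta>0$, each $x(S)$ is the unique minimizer of $\ell_0=\sum_i\theta^iu_i$ on $P_S$. Let $f$ be the maximum of $\ell_0$ and all functions $\ell_0+i\rho\,g_{i,v}$, which we identify with their nodes. The number of pieces is $1+dQ\le32nm^2$.

By Hoffman's bound [23], the distance from $x\in D$ to $P_S$ is at most a constant times the largest violation of the constraints $g_{i,v}\le 0$, $(i,v)\in S$. So for large $\rho$, the unique solution of the auxiliary problem in (12) is $x(S_t)$. Taking all nodes for $S$ shows that the unique minimizer of $f$ has $u=(1,\dots,1)$. At any other point $x(S_t)$, the only active piece of $f$ is $(i,a_i)$, where $i$ is the largest index with $u_i=0$. We say that this node is *generated*.

2\. *A graph on the nodes.* For $i<d$ and $e\in\{0,1\}$, draw an arc with label $e$ from $(i,v)$ to $(i+1,(v_2,\dots,v_q,v_1\oplus e))$. The arcs with a given label form a bijection between consecutive layers. Any two nodes $q$ layers apart are joined by exactly one path. By (A.8), when a node is generated, all nodes reached from it along the labels $0,1,\dots,1$ are stored.

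Let $I$ be an interval of iterations and $C$ the set of nodes stored at its beginning. We claim the following.

(∗) *If $z_0$ is generated in $I$, the path $z_0,z_1,\dots,z_l$ begins with label 0, and $z_1,\dots,z_l\notin C$, then $z_l$ is generated in $I$.*

To see this, use induction on $l$, and let the last arc with label 0 leave $z_j$, where $j<l$. The node $z_j$ is generated in $I$, and at that moment $z_l$ is stored. As $z_l\notin C$, it was generated in $I$.

3\. *Growth from layer to layer.* Suppose that $2m$ distinct nodes of layer $i\le d-q-1$ are generated in $I$. Their arcs with label 0 lead to $2m$ distinct nodes of layer $i+1$. From these there are $2mQ$ paths to layer $i+q+1$.

A node of layer $i+1+l$, $0\le l\le q$, lies on at most $2^l2^{q-l}=Q$ of these paths. Since $|C|\le m$, at least $mQ$ paths avoid $C$. At most $2m$ paths end at any one node. By (∗), at least $Q/2$ distinct nodes of layer $i+q+1$ are generated in $I$.

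4\. *Counting.* By (A.8), the node $(1,(0,\dots,0))$ is generated before the solution is reached. Since $S_1=\emptyset$, statement (∗) shows that all $Q$ nodes of layer $q+2$ are also generated before then.

An interval in which $Q/2$ distinct nodes of one layer are generated contains at least $\lfloor Q/(4m)\rfloor\ge\sqrt Q$ disjoint subintervals, each generating $2m$ distinct nodes of that layer. Applying part 3 repeatedly, we obtain $Q^{(L-1)/2}$ disjoint intervals, each generating at least $Q/2\ge\sqrt Q$ nodes of layer $d$. By (A.7), the number of iterations is at least $Q^{L/2}=2^{qL/2}\ge2^{n/12}$. ∎
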